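\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\HH}{\mathcal{H}(\beta,L)}
\newcommand{\rd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{The minimax risk of regression on the simplex, uniformly in the dimension, and the price of local linear smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax risk of nonparametric regression on the $d$-dimensional simplex is determined, up to constants that depend neither on $d$ nor on the sample size $n$, for every H\"older smoothness $\beta\ge 2$ under Dirichlet-type designs. Once $n$ exceeds a fixed power of $d$, the risk is of order $d^{-1-\beta}\{\ln(ed/\ln n)/\ln n\}^{\beta}$ if $n\le e^d$, and of order $d^{-1-2\beta}n^{-2\beta/(2\beta+d)}$ otherwise. It is attained by a polynomial fit of growing degree. In contrast, when $n\ge e^d$, local polynomial smoothers of fixed degree lose a factor of at least $(d/\ln d)^\beta$, with Dirichlet or elliptical kernels and any variable bandwidth chosen from the design. The proofs rest on a Jackson inequality that is sharp in $d$ and on a multiscale truncation of a Gaussian field with dimension-free derivative bounds.
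\end{abstract}

\section{Introduction}\label{sec:1}

Compositions with dozens or hundreds of parts are common in geochemistry and microbiology, yet the theory of smoothing on the simplex treats the dimension $d$ as fixed. Its conclusions take the form of a rate, such as $n^{-4/(d+4)}$, times a constant that depends on $d$. As long as $n\le e^d$, this rate lies between $e^{-4}$ and $1$. For a composition with many parts, the constant is therefore what decides whether a regression surface can be estimated, and by which method.

\citet{GO} proposed a local linear (LL) smoother with Dirichlet kernel as an alternative to the Nadaraya--Watson estimator of \citet{BNE}. They were motivated in part by the lack of a usable variable bandwidth for the smoother of \citet{RW} on the simplex. The exponent in their expression for the mean integrated squared error (MISE) is the optimal one of \citet{Stone}. Among their open problems are the benefit of higher polynomial degrees, the behavior of the smoother as $d$ grows, and bandwidth selection in a minimax sense. These questions call for a benchmark, namely the minimax risk as a function of both $n$ and $d$.

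The present paper supplies this benchmark for every smoothness $\beta\ge2$. For example, if the design is uniform, the noise has unit variance and the Hessian has operator norm at most $1$, then for all $d\ge1$ and $n\ge 2(d+1)^4$ the minimax risk is within absolute constant factors of
\[
\frac1{d^3}\left\{\frac{\ln(ed/\ln n)}{\ln n}\right\}^2\quad\text{if } n\le e^d,
\qquad\qquad
\frac{n^{-4/(d+4)}}{d^5}\quad\text{if } n>e^d .
\]
It is also shown that LL smoothers stay far from this value however their bandwidth varies over the simplex. To approach it, the degree of the fit must grow with the dimension.

The framework is described in Section~\ref{sec:2}. The results are stated in Section~\ref{sec:3} and proved in Section~\ref{sec:4}, with three lemmas deferred to the Appendix. Section~\ref{sec:5} lists some open problems.

A few words on earlier work are in order. The closest result is due to \citet{BK}, who consider Lipschitz functions, i.e., $\beta=1$. For the Gaussian measure and the isotropic cube, they obtain the minimax rate $\ln d/\ln n$ in the range $d^5\le n\le e^{c\sqrt d\ln d}$. Their lower bound extends to all isotropic log-concave measures in a smaller range. Their estimators, like the one used here, are global polynomials of growing degree. Bounds that track the dimension have also been obtained by \citet{McD} for density estimation and by \citet{Biau} for regression on subsets of a finite set.

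For estimation at a single point, the high minimax efficiency of LL smoothers is classical \citep{Fan,FGGBE}, and \citet{Young} gives nearly sharp asymptotic minimax constants for $\beta\le2$ in every dimension. The results below show that LL smoothers have no such efficiency under integrated loss. Theorem~\ref{thm:1} appears to be the first version of Stone's theorem for integrated loss and smoothness greater than one whose constants are free of the dimension. It also covers the whole passage from polynomial to arbitrarily large sample sizes.

Several tools are borrowed. The upper bound uses an oracle inequality of \citet{MVZ} and classical spectral properties of the Jacobi and Bernstein--Durrmeyer operators \citep{Derriennic,BS,DX}. The lower bound requires a rich family of functions whose derivatives are bounded everywhere. The usual bumps on disjoint balls of equal radius fill only an exponentially small part of the space. They are replaced here by a Gaussian field, which is smoothly switched off where it is too rough. The grouping of the rough points into isolated clusters is adapted from the theory of fault-tolerant cellular automata and tilings \citep{Gacs,DRS}.

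\section{Polynomial fits and kernel smoothers on the simplex}\label{sec:2}

Let $\Sd=\{x\in[0,1]^d:\|x\|_1\le1\}$. For $x\in\Sd$, write $x_{d+1}=1-\|x\|_1$ and $\bar x=(x_1,\dots,x_{d+1})$. The Dirichlet density with parameter $\alpha\in(0,\infty)^{d+1}$ is
\[
K_\alpha(x)=\Gamma(\theta)\prod_{i=1}^{d+1}\frac{x_i^{\alpha_i-1}}{\Gamma(\alpha_i)},\qquad \theta=\|\alpha\|_1,
\]
and the Dirichlet kernel at $s$ with bandwidth $b$ is $\kappa_{s,b}=K_{\bar s/b+\mathbf 1}$. The observations are
\[
Y_i=m(X_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\},
\]
where $X_1,\dots,X_n$ are independent with density $f$ on $\Sd$.

The Euclidean norm is denoted by $\|\cdot\|$. For a multilinear form $T$, such as the $j$th derivative $\nabla^jm(x)$, let $\|T\|$ be the supremum of $|T[u_1,\dots,u_j]|$ over unit vectors. Write $\beta=r+\gamma$ with $r$ an integer and $\gamma\in[0,1)$. The class $\HH$ consists of the functions $m\in C^r(\Sd)$ such that $|m|\le L$ and, for all $x,x'\in\Sd$,
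\[
\|\nabla^rm(x)\|\le L\ \text{ if }\gamma=0,\qquad
\|\nabla^rm(x)-\nabla^rm(x')\|\le L\|x-x'\|^\gamma\ \text{ if }\gamma>0.
\]
The maximal risk of an estimator $\hat m$ and the minimax risk are
\[
\mathcal R(\hat m)=\sup_{m\in\HH}\int_{\Sd}\EE\{|\hat m(s)-m(s)|^2\}f(s)\,\rd s,
\qquad \mathcal R^\star_{n,d}=\inf_{\hat m}\mathcal R(\hat m).
\]

Let $\Pi_k$ be the space of polynomials of total degree at most $k$, with $\Pi_{-1}=\{0\}$. Two kinds of estimators are considered. The first, denoted $\hat m_k$, is the ordinary least-squares fit in $\Pi_k$, truncated at $\pm(L^2+\sigma^2)^{1/2}$, where $\sigma^2$ is the error variance. If the fit is not unique, the one with the smallest coefficient norm is taken.

The second is a \emph{kernel smoother of degree $p$}. Its value at $s\in\mathrm{Int}(\Sd)$ is $\hat P(s)$, where $\hat P$ is the minimizer over $\Pi_p$, assumed almost surely unique, of
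\begin{equation}\label{eq:wls}
\sum_{i=1}^n w_i\{Y_i-P(X_i)\}^2,\qquad w_i=\phi_s\{Q_s(X_i)\}.
\end{equation}
Here $Q_s$ is a nonrandom convex function on $\mathrm{Int}(\Sd)$ whose unique minimizer is $s$. The function $\phi_s$ is nonnegative and nonincreasing, and it may depend in any measurable way on $s,X_1,\dots,X_n$.

The choice $Q_s(x)=-\sum_{i=1}^{d+1} s_i\ln x_i$ and $\phi_s(u)=e^{-u/b}$ gives weights proportional to $\kappa_{s,b}(X_i)$. The estimators of \citet{BNE} and \citet{GO} thus correspond to $p=0$ and $p=1$, and $b$ may be any function of $s$ and of the design. The choice $Q_s(x)=(x-s)^\top H(s)^{-1}(x-s)$ gives the classical smoothers with a unimodal elliptical kernel and a variable bandwidth matrix, including their nearest-neighbor versions.

Unless otherwise indicated, the letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\beta$ and on the number $a$ in Assumption~(A2) below. They never depend on $n$, $d$, $L$, $\sigma$ or the degree. The notation $u\asymp v$ means that $cv\le u\le Cv$.

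\section{Results}\label{sec:3}

For $t>1$, define
\[
\rho_d(t)=
\begin{cases}
\displaystyle d^{-1-\beta}\left\{\frac{\ln(ed/\ln t)}{\ln t}\right\}^{\beta}&\text{if }\ln t\le d,\\[4mm]
d^{-1-2\beta}\,t^{-2\beta/(2\beta+d)}&\text{if }\ln t>d.
\end{cases}
\]
Set $t_-=nL^2/(L^2+\sigma^2)$ and $t_+=nL^2/\sigma^2$, and consider the following conditions:
\begin{enumerate}[label=(A\arabic*)]
\item $\beta\ge2$, and the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design.
\item $aK_\alpha\le f\le K_\alpha/a$ for some $a\in(0,1]$ and some $\alpha\in[a,1/a]^{d+1}$.
\item $t_-\ge(d+1)^{2\lceil\beta\rceil}$.
\end{enumerate}
Assumption~(A2) allows densities that vanish or blow up at the boundary. For $\beta=2$ and $L=\sigma=1$, Assumption~(A3) says that the variance $(d+1)/n$ of an ordinary linear fit is at most of order $d^{-3}$.

\begin{theorem}\label{thm:1}
Under Assumptions (A1)--(A3), one has
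\[
cL^2\rho_d(t_+)\le\mathcal R^\star_{n,d}\le CL^2\rho_d(t_-).
\]
The upper bound is attained by $\hat m_k$ for a degree $k$ that depends only on $t_-$, $d$ and $\beta$.
\end{theorem}

The two branches of $\rho_d$ agree up to constants at $\ln t=d$. Moreover, multiplying $t\ge(d+1)^4$ by at most a fixed power of $d+1$ changes $\rho_d(t)$ by a bounded factor. The two bounds thus match whenever $L/\sigma$ is at most polynomial in $d$. In particular, $\mathcal R^\star_{n,d}\asymp\rho_d(n)$ if $L=\sigma=1$.

The next result shows what kernel smoothers can achieve. Like Theorem~\ref{thm:1}, it is nonasymptotic.

\begin{theorem}\label{thm:2}
Suppose that Assumptions (A1)--(A3) hold with $\alpha_1,\dots,\alpha_{d+1}\ge1$. Then every kernel smoother $\hat m$ of degree $p\ge0$ satisfies
\[
\mathcal R(\hat m)\ge c\,\min\left[\sigma^2,\ \frac{L^2\,t_+^{-2\beta/(2\beta+d)}}{d^{1+\beta}\{(p+1)\ln(2d)\}^{\beta}}\right].
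\]
\end{theorem}

For $L=\sigma=1$ and $n\ge e^d$, it follows that
\[
\mathcal R(\hat m)/\mathcal R^\star_{n,d}\ge c\,[d/\{(p+1)\ln(2d)\}]^\beta .
\]
Hence a degree of order at least $d/\ln d$ is needed for this ratio to stay bounded, even if $m$ has only two derivatives.

\begin{remark}
Take $\beta=2$, $L=\sigma=1$ and a uniform design. Once weighted by $f$, the two leading terms in Proposition~2 of \citet{GO} read
\[
\frac{\sqrt\pi}{2^d\,\Gamma\{(d+1)/2\}}\,\frac1{nb^{d/2}}
+\frac{b^2}4\,\EE\Big(\big[\mathrm{tr}\{(\mathrm{diag}(X)-XX^\top)\nabla^2m(X)\}\big]^2\Big).
\]
The expectation is at most $1$ on $\mathcal H(2,1)$, and at least $1/36$ for $m(x)=\|x\|^2/2$. By Stirling's formula, the worst-case value of this expression at the best bandwidth is of order $d^{-2}n^{-4/(d+4)}$. For $n>e^d$, this is $d^3$ times the order of the minimax risk. That expansion is not used in any proof below.
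\end{remark}

Each part of a Dirichlet composition fluctuates on the scale $1/d$. Smoothness of order one in the standardized variables $dX$ therefore corresponds to $L=d^\beta$. On this scale, the two theorems translate into very different sample size requirements.

\begin{corollary}\label{cor:1}
Suppose that Assumptions (A1)--(A3) hold with $\sigma=1$, $L=d^\beta$ and $n=n(d)$, and let $d\to\infty$ with $\beta$ and $a$ fixed. Then
\[
\mathcal R^\star_{n,d}\to0\quad\Longleftrightarrow\quad\frac{\ln n}{d^{1-1/\beta}\ln d}\to\infty .
\]
If all $\alpha_i\ge1$, the maximal risk of kernel smoothers of fixed degree can tend to zero only if
\[
\liminf_{d\to\infty}\frac{\ln n}{d\ln d}\ge\frac{\beta-1}{2\beta}.
\]
\end{corollary}

For $\beta=2$, the threshold for $\ln n$ is thus $\sqrt d\ln d$, whereas LL smoothing requires $n\ge d^{\{1/4-\mathrm o(1)\}d}$.

The theorems rest on two propositions. The first is a Jackson inequality, whose essential feature is the factor $1/d$.

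\begin{proposition}\label{prop:1}
Let $\beta\ge2$ and $\alpha\in[a,1/a]^{d+1}$. For all $m\in\HH$ and all integers $k\ge\lceil\beta\rceil-1$,
\[
\inf_{P\in\Pi_k}\int_{\Sd}(m-P)^2K_\alpha\le\frac{CL^2}{d\,\{k(k+d)\}^\beta}.
\]
\end{proposition}

The second concerns the smooth centered Gaussian field $W$ on $\R^d$ with covariance $e^{-\|x-x'\|^2/2}$. Its derivatives have norms of order $\sqrt d$ at a typical point, but they are unbounded over $\R^d$. The typical bound can be enforced on an arbitrarily large set, with no logarithmic loss.

\begin{proposition}\label{prop:2}
For each integer $R\ge1$ and each $\eta\in(0,1)$, there is a constant $C_{R,\eta}$ with the following property. For every $d\ge1$ and every compact set $\Omega\subset\R^d$, there exists a $C^\infty$ function $\chi:\R^d\to[0,1]$, depending measurably on $W$, such that
\[
\max_{0\le j\le R}\,\sup_{x\in\Omega}\|\nabla^j(\chi W)(x)\|\le C_{R,\eta}\sqrt d\quad\text{a.s.},
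\qquad\sup_{x\in\Omega}\PP\{\chi(x)\ne1\}\le\eta^d .
\]
\end{proposition}

\section{Mathematical arguments}\label{sec:4}

The two propositions are proved first, followed by the theorems and the corollary.

\subsection{Proof of Proposition~\ref{prop:1}}

Let $v_1,\dots,v_d$ be the canonical basis of $\R^d$ and let $v_{d+1}=0$. For an edge $e=(i,j)$ with $1\le i<j\le d+1$, set $v_e=v_i-v_j$ and $x^e=x_ix_j$, and let $\partial_e$ be the derivative along $v_e$. For a weight $w$, write $E_k(g;w)=\inf_{P\in\Pi_k}\int(g-P)^2w$.

\medskip\noindent\emph{Step 1: Reduction to the $r$th derivative.}
For the moment, let $\alpha\in(0,\infty)^{d+1}$ be arbitrary. The weight $x^eK_\alpha$ vanishes at both ends of each chord parallel to $v_e$. Integration by parts thus gives, for $g\in C^1(\Sd)$ and any polynomial $P$,
\begin{equation}\label{eq:ibp}
\int P\,(\partial_eg)\,x^eK_\alpha=-\int g\,\{x^e\partial_eP+(\alpha_ix_j-\alpha_jx_i)P\}K_\alpha .
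\end{equation}
Replace $P$ by $\partial_eP$ and sum over $e$. The form $\mathcal E(g,P)=\sum_e\int(\partial_eg)(\partial_eP)x^eK_\alpha$ is then seen to equal $-\int g(\mathcal LP)K_\alpha$, where
\[
\mathcal L=\sum_{i,j=1}^d(x_i1_{\{i=j\}}-x_ix_j)\partial_i\partial_j+\sum_{i=1}^d(\alpha_i-\theta x_i)\partial_i .
\]
This operator is symmetric, and up to terms of lower degree it multiplies monomials of degree $l$ by $-l(l+\theta-1)$. The orthogonal polynomials of degree $l$ are therefore eigenfunctions with this eigenvalue. By Bessel's inequality for $\mathcal E$, any $g\in C^1(\Sd)$ orthogonal to $\Pi_k$ satisfies
\[
(k+1)(k+\theta)\int g^2K_\alpha\le\mathcal E(g,g).
\]
For such a $g$, identity \eqref{eq:ibp} also shows that $\partial_eg$ is orthogonal to $\Pi_{k-1}$ for the weight $x^eK_\alpha$. Apply both facts to the difference between an arbitrary $g\in C^1(\Sd)$ and its projection on $\Pi_k$. One obtains, for $k\ge0$,
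\[
E_k(g;K_\alpha)\le\frac1{(k+1)(k+\theta)}\sum_eE_{k-1}(\partial_eg;x^eK_\alpha).
\]

The weight $x^eK_\alpha$ is proportional to a Dirichlet density whose parameters sum to $\theta+2$, so this inequality can be iterated. For $\mathbf e=(e_1,\dots,e_r)$, write $\partial_{\mathbf e}=\partial_{e_1}\cdots\partial_{e_r}$ and $x^{\mathbf e}=x^{e_1}\cdots x^{e_r}$. Under the hypotheses of the proposition, $k\ge r-1\ge1$ and $\theta\ge ad$, whence
\begin{equation}\label{eq:iter}
E_k(m;K_\alpha)\le\frac C{\{k(k+d)\}^r}\sum_{\mathbf e}E_{k-r}(\partial_{\mathbf e}m;x^{\mathbf e}K_\alpha).
\end{equation}

\medskip\noindent\emph{Step 2: A tensor inequality, and the case $\gamma=0$.}
For $y\in[0,\infty)^{d+1}$, one has $\sum_ey^ev_ev_e^\top\le\|y\|_1\,\mathrm{diag}(y_1,\dots,y_d)$, because the difference is the matrix $(y_iy_j)_{i,j\le d}$. Using this in each argument of an $r$-linear form $T$ gives
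\[
\sum_{\mathbf e}y^{\mathbf e}\,T[v_{e_1},\dots,v_{e_r}]^2\le\|y\|_1^r\sum_{i_1,\dots,i_r=1}^dy_{i_1}\cdots y_{i_r}T[v_{i_1},\dots,v_{i_r}]^2 .
\]
For fixed $i_3,\dots,i_r$, the rows and columns of the matrix indexed by $(i_1,i_2)$ have norm at most $\|T\|$. Since $y_{i_1}y_{i_2}\le(y_{i_1}^2+y_{i_2}^2)/2$, it follows that
\begin{equation}\label{eq:tensor}
\sum_{\mathbf e}y^{\mathbf e}\,T[v_{e_1},\dots,v_{e_r}]^2\le\|T\|^2\,\|y\|_1^{2r-2}\,\|y\|^2 .
\end{equation}
This is where $r\ge2$ is needed. If $\gamma=0$, take $T=\nabla^rm(x)$ and $y=\bar x$. The sum in \eqref{eq:iter} is then at most $L^2\int\|\bar x\|^2K_\alpha\le CL^2/d$ by Lemma~\ref{lem:1}, as required.

\medskip\noindent\emph{Step 3: The case $\gamma>0$.}
Now $k\ge r$. Set $q=k-r+1$, $\theta'=\theta+2r$ and $N=\lceil q(q+\theta')\rceil$, so that $N\ge ck(k+d)$. Given a parameter $\alpha'$, generate in turn
\begin{equation}\label{eq:chain}
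X\sim K_{\alpha'},\qquad Z\sim\mathrm{Multinomial}(N,\bar X),\qquad X'\sim K_{\alpha'+Z}.
\end{equation}
Given $Z$, the points $X$ and $X'$ are independent with the same law. The Bernstein--Durrmeyer operator $g\mapsto\EE\{g(X')\mid X=\cdot\,\}$ is therefore symmetric.

Suppose that $\|\alpha'\|_1=\theta'$. The action of the operator on monomials shows that its eigenvalue on the orthogonal polynomials of degree $l$ is $\prod_{i=0}^{l-1}(N-i)/(N+\theta'+i)\in[0,1]$. For $l\ge q$, this is at most
\[
\exp\left\{-\frac{q(q+\theta'-1)}{N+\theta'+q-1}\right\}\le e^{-2/5}<\frac34 .
\]
Consequently, $E_{q-1}(g;K_{\alpha'})\le2\,\EE[\{g(X)-g(X')\}^2]$.

Write $x^{\mathbf e}=\prod_ix_i^{\nu_i}$ and apply the last inequality with $\alpha'=\alpha+\nu$. With $\mu=(\alpha+Z)/(\theta+N)$, the formula for Dirichlet moments gives $\int x^{\mathbf e}K_{\alpha+Z}\ge\mu^{\mathbf e}/(2r)!$, and so
\[
K_{\alpha+\nu+Z}(x)\le(2r)!\,(x^{\mathbf e}/\mu^{\mathbf e})\,K_{\alpha+Z}(x).
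\]
All the terms of \eqref{eq:iter} can thus be bounded through the single chain \eqref{eq:chain} with $\alpha'=\alpha$, which is used from now on. Setting $y_i=X_iX_i'/\mu_i$ for $i\le d+1$, where subscripts denote coordinates, one has
\[
E_{k-r}(\partial_{\mathbf e}m;x^{\mathbf e}K_\alpha)\le C\,\EE\big[y^{\mathbf e}\{\partial_{\mathbf e}m(X)-\partial_{\mathbf e}m(X')\}^2\big].
\]
By \eqref{eq:tensor}, the sum in \eqref{eq:iter} is at most
\begin{equation}\label{eq:frac}
CL^2\,\EE\big(\|X-X'\|^{2\gamma}\,\|y\|_1^{2r-2}\,\|y\|^2\big).
\end{equation}

Condition on $Z$. Because $\alpha_i\ge a$, one has $\EE(X_i^l\mid Z)\le C_l\mu_i^l$ for each integer $l\ge1$, where $C_l$ may also depend on $l$. The $L^l$ norm of $y_i$ is thus at most $C_l\mu_i$. By Minkowski's inequality, the $L^l$ norms of $\|y\|_1$ and $\|y\|^2$ are at most $C_l$ and $C_l\|\mu\|^2$, respectively. Also, $\EE(\|X-X'\|^2\mid Z)\le2/N$.

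H\"older's inequality then bounds \eqref{eq:frac} by $CL^2N^{-\gamma}\EE(\|\mu\|^2)$. Finally, $\mu=\EE(\bar X\mid Z)$, so that $\EE(\|\mu\|^2)\le C/d$ by Jensen's inequality and Lemma~\ref{lem:1}. Substitution in \eqref{eq:iter} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:2}}

In this proof, the constants $C$ and $C_0$ depend only on $R$. Let $\Lambda$ be a maximal subset of $\Omega$ whose points are at mutual distances at least $1$. This set is finite, and the closed unit balls around its points cover $\Omega$. A ball of radius $u$ contains at most $(2u+1)^d$ of its points.

\medskip\noindent\emph{Step 1: Rough points.}
For $z\in\Lambda$, let $M_z$ be the supremum of $|\nabla^jW(x)[u_1,\dots,u_j]|$ over $0\le j\le R$, $\|x-z\|\le1$ and $\|u_i\|\le1$. The derivatives of $e^{-\|x\|^2/2}$ of order at most $2R+2$ have norm at most $Ce^{-\|x\|}$, in every dimension. This has two consequences.

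First, for fixed $j$, the canonical metric of the process that defines $M_z$ is at most $C$ times the Euclidean distance between the indices $(x,u_1,\dots,u_j)$. Dudley's entropy bound then gives $\EE(M_z)\le C_0\sqrt d$.

Second, a variable from the supremum $M_z$ and one from $M_{z'}$ have covariance at most $Ce^{-\|z-z'\|}$ in absolute value.

Call a set $S\subseteq\Lambda$ \emph{scattered} if $\sum_{z'\in S}e^{-\|z-z'\|}\le2$ for all $z\in S$. For such a set, $\sum_{z\in S}M_z$ is the supremum of a centered Gaussian process with variances at most $C|S|$. Fix $B>C_0$, and call $z$ \emph{rough} if $M_z>B\sqrt d$. The Borell--TIS inequality \citep[Theorem~2.1.1]{AT} yields, for every scattered $S$,
\begin{equation}\label{eq:rough}
\PP(\text{all points of $S$ are rough})\le e^{-Hd|S|},\qquad H=(B-C_0)^2/C .
\end{equation}

\medskip\noindent\emph{Step 2: A hierarchy of scales.}
Let $r_l=25^l$. Let $\mathcal B_0$ be the set of rough points, and define
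\[
\mathcal B_{l+1}=\{z\in\mathcal B_l:\ r_l<\|z-z'\|\le6r_l\text{ for some }z'\in\mathcal B_l\}.
\]
Define also nonrandom families of sets by $\mathcal T_0(z)=\{\{z\}\}$ and
\[
\mathcal T_{l+1}(z)=\{S\cup S':\ S\in\mathcal T_l(z),\ S'\in\mathcal T_l(z'),\ z'\in\Lambda,\ r_l<\|z-z'\|\le6r_l\}.
\]
If $z\in\mathcal B_l$, then some member of $\mathcal T_l(z)$ consists of rough points only.

By induction, each member of $\mathcal T_l(z)$ lies within $r_l/4$ of $z$. The sets $S$ and $S'$ above are thus more than $r_l/2$ apart. Each member of $\mathcal T_l(z)$ therefore has exactly $2^l$ points, and it is scattered because $1+\sum_{i\ge0}2^ie^{-r_i/2}<2$.

The numbers $T_l=\max_z|\mathcal T_l(z)|$ satisfy $T_0=1$ and $T_{l+1}\le(13r_l)^dT_l^2$. Hence
\[
T_l\le\exp\Big\{d\,2^l\sum_{i\ge0}2^{-i-1}\ln(13\cdot25^i)\Big\}\le e^{6d2^l},
\]
and \eqref{eq:rough} gives
\begin{equation}\label{eq:level}
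\PP(z\in\mathcal B_l)\le e^{-(H-6)d2^l}.
\end{equation}
Choose $B$, depending only on $R$ and $\eta$, so large that $\sum_{l\ge0}7r_le^{-(H-6)2^l}\le\eta$. As $\Lambda$ is finite, $\mathcal B_l$ is almost surely empty for all large $l$.

\medskip\noindent\emph{Step 3: The cutoff.}
Using a fixed rule, select a maximal subset $\mathcal C_l$ of $\mathcal B_l\setminus\mathcal B_{l+1}$ whose points are more than $r_l$ apart. By the definition of $\mathcal B_{l+1}$, they are in fact more than $6r_l$ apart. Fix a $C^\infty$ function $\omega:\R\to[0,1]$ equal to $0$ on $(-\infty,4]$ and to $1$ on $[9,\infty)$, and set
\[
\chi=\prod_{l\ge0}\chi_l,\qquad\chi_l(x)=\prod_{z\in\mathcal C_l}\omega(\|x-z\|^2/r_l^2).
\]
The closed balls of radius $3r_l$ around the points of $\mathcal C_l$ are disjoint, so locally at most one factor of $\chi_l$ differs from $1$. Thus $\|\nabla^j\chi_l\|\le C/r_l$ for $1\le j\le R$. Since $0\le\chi_l\le1$ and $\sum_l1/r_l<2$, Leibniz's rule gives $\|\nabla^j\chi\|\le C$ for $0\le j\le R$.

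Let $x\in\Omega$, and pick $z\in\Lambda$ with $\|x-z\|\le1$. If $z$ is not rough, Leibniz's rule gives $\|\nabla^j(\chi W)(x)\|\le CB\sqrt d$ for $j\le R$. If $z$ is rough, it belongs to $\mathcal B_l\setminus\mathcal B_{l+1}$ for some $l$. Then $x$ is within $r_l+1\le2r_l$ of a point of $\mathcal C_l$, so $\chi$ and all its derivatives vanish at $x$. This proves the first claim.

Finally, $\chi(x)\ne1$ requires that, for some $l$, a point of $\mathcal B_l$ lie within $3r_l$ of $x$. By \eqref{eq:level}, this event has probability at most $\sum_l\{7r_le^{-(H-6)2^l}\}^d\le\eta^d$. \qed

\subsection{Proof of Theorem~\ref{thm:1}}\label{sec:4.3}

\noindent\emph{Upper bound.}
Write $t=t_-$. Theorem~1 of \citet{MVZ} states that if $\EE(Y^2\mid X)\le M^2$, then least squares over a linear space of dimension $N$, truncated at $\pm M$, has an expected prediction error which exceeds that of the best element of the space by at most $8M^2N/(n+1)$. Together with (A2) and Proposition~\ref{prop:1}, this gives, for $k\ge\lceil\beta\rceil-1$,
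\[
\mathcal R(\hat m_k)\le\frac{CL^2}{d\{k(k+d)\}^\beta}\left\{1+\frac{G(k)}t\right\},
\qquad G(k)=\binom{d+k}k\,d\,\{k(k+d)\}^\beta .
\]
Let $k$ be the smallest integer with $k\ge\lceil\beta\rceil-1$ and $G(k+1)>t$. Then $G(k)\le Ct$, either by minimality or, if $k=\lceil\beta\rceil-1$, by (A3). With $j=k+1\le 2k$, it remains to show that
\begin{equation}\label{eq:goal}
d^{-1}\{j(j+d)\}^{-\beta}\le C\rho_d(t).
\end{equation}

If $j\ge d$, then $t<(2ej/d)^d\,d\,(2j^2)^\beta\le C^d(j/d)^{2\beta+d}$. Hence $j\ge cd\,t^{1/(2\beta+d)}$, which implies \eqref{eq:goal} on both branches of $\rho_d$.

If $j<d$, then $t<(2ed/j)^j\,d\,(2d^2)^\beta$, and so $\ln t\le Cj\ln(ed/j)\le Cd$. Set $\ell=\min(\ln t,d)$. Then $\ell/j\le C\{\ln(ed/\ell)+\ln(\ell/j)\}$, which forces $j\ge c\ell/\ln(ed/\ell)$. This is \eqref{eq:goal} when $\ln t\le d$. When $d<\ln t\le Cd$, it reads $j\ge cd$, and \eqref{eq:goal} holds again.

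\medskip\noindent\emph{Lower bound.}
Write $t=t_+$. For $h\in(0,1]$, apply Proposition~\ref{prop:2} with $R=\lceil\beta\rceil$ and $\Omega=\Sd/h$, and set
\[
g(x)=W(x/h),\qquad\tilde g(x)=(\chi W)(x/h),\qquad\delta=c_\eta Lh^\beta/\sqrt d .
\]
If $c_\eta\in(0,1/2]$ is small enough in terms of $\beta$ and $\eta$, then $\delta\tilde g\in\HH$ almost surely. This is immediate when $\gamma=0$. When $\gamma>0$, it follows from
\[
\|\nabla^r\tilde g(x)-\nabla^r\tilde g(x')\|\le C_{R,\eta}\sqrt d\,h^{-r}\min(2,\|x-x'\|/h).
\]
Moreover, the Cauchy--Schwarz inequality gives, for all $s,x\in\Sd$,
\begin{equation}\label{eq:close}
\EE\{|g(s)|\,|g(x)-\tilde g(x)|\}\le(3\eta^d)^{1/2}.
\end{equation}
Take $\eta=1/3072$, and denote the norm of $L^2(K_\alpha)$ by $\|\cdot\|_\alpha$. Since $|g-\tilde g|\le|g|$, inequality \eqref{eq:close} yields $\EE(\|g-\tilde g\|_\alpha^2)\le1/32$.

Use $m=\delta\tilde g$ as a prior. The mutual information $I$ between $W$ and the data is at most the mean Kullback--Leibler divergence from the law of the data under $m=0$. Therefore
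\[
4I\le2n\delta^2/\sigma^2\le th^{2\beta}.
\]
Let $g=\sum_j\mu_j^{1/2}\zeta_j\varphi_j$ be the Karhunen--Lo\`eve expansion of $g$ in $L^2(K_\alpha)$, and let $I_j$ be the mutual information between $\zeta_j$ and the data. The $\zeta_j$ are independent $\mathcal N(0,1)$ variables determined by $W$, so $\sum_jI_j\le I$. Thus $I_j>1/4$ for at most $th^{2\beta}$ indices.

By the Gaussian rate--distortion bound \citep[Theorem~10.3.2]{CT}, any estimator of $\zeta_j$ has mean squared error at least $e^{-2I_j}$, which exceeds $1/2$ when $I_j\le1/4$. Let $\tau(h)$ be the sum of the $\mu_j$ that remain after the $\lfloor th^{2\beta}\rfloor$ largest are removed. Then any estimator $\hat m$ satisfies
\[
\EE(\|\hat m/\delta-g\|_\alpha^2)\ge\tau(h)/2 .
\]
If $\tau(h)\ge1/4$, the triangle inequality gives $\EE(\|\hat m/\delta-\tilde g\|_\alpha^2)\ge(8^{-1/2}-32^{-1/2})^2=1/32$. In view of (A2),
\begin{equation}\label{eq:lower}
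\tau(h)\ge1/4\quad\Longrightarrow\quad\mathcal R^\star_{n,d}\ge cL^2h^{2\beta}/d .
\end{equation}

Part (a) of Lemma~\ref{lem:2} and \eqref{eq:lower} show that, whatever the size of $\ln t$ relative to $d$,
\begin{equation}\label{eq:always}
\mathcal R^\star_{n,d}\ge cL^2d^{-1-2\beta}\,t^{-2\beta/(2\beta+d)}.
\end{equation}
This is at least $cL^2\rho_d(t)$ when $\ln t>c_0d$, with $c_0$ as in that lemma. When $\ln t\le c_0d$, part (b) of the lemma and \eqref{eq:lower} give the same conclusion. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Write $t=t_+$. In view of \eqref{eq:always}, one may assume that $(p+1)\ln(2d)\le d$. The smoother has the form $\hat m(s)=\sum_i\lambda_i(s)Y_i$, with weights that depend only on the design. Let $X$ have density $f$, independently of the data, and put $\lambda=(\lambda_1(X),\dots,\lambda_n(X))$. The risk at $m$ equals
\begin{equation}\label{eq:bv}
\sigma^2\,\EE(\|\lambda\|^2)+\EE\Big[\Big\{m(X)-\sum_{i=1}^n\lambda_im(X_i)\Big\}^2\Big].
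\end{equation}

Let $u=c_1d^{-1/2}t^{-1/(2\beta+d)}$ and $\mathcal I=\{i:\|X_i-X\|\le u\}$. By Lemma~\ref{lem:1}, $f\le(Cd)^d$, and a ball of radius $u$ has volume at most $(Cu/\sqrt d)^d$. For $c_1\le1$ small enough, it follows that
\[
\EE(|\mathcal I|)\le\nu,\qquad\text{where }\nu=n\,t^{-d/(2\beta+d)}=(\sigma^2/L^2)\,t^{2\beta/(2\beta+d)}.
\]
If $\PP\{\|\lambda\|^2>1/(1+128\nu)\}\ge1/4$, the first term of \eqref{eq:bv} is at least $c\min(\sigma^2,\sigma^2/\nu)$, and the theorem follows.

Suppose the contrary. By Markov's inequality, $|\mathcal I|\le8\nu$ with probability at least $7/8$. Together with Lemma~\ref{lem:3}, this provides an event of probability at least $1/2$, determined by $X,X_1,\dots,X_n$, on which
\[
\sum_{i\in\mathcal I}|\lambda_i|\le|\mathcal I|^{1/2}\|\lambda\|\le\frac14,
\qquad\|\lambda\|_1\le V,\quad\text{where }V=2(Cd)^{p+1}\ge1.
\]
Note that $\ln(4V)\le C(p+1)\ln(2d)\le Cd$. Hence there is an $\eta$, depending only on $\beta$ and $a$, such that $(1+V)(3\eta^d)^{1/2}\le1/4$.

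Take $g$, $\tilde g$ and $\delta$ as in Section~\ref{sec:4.3}, with this $\eta$, with $h=u/\{2\ln(4V)\}^{1/2}$, and with $W$ independent of $X,X_1,\dots,X_n$. On the above event, the expectation over $W$ satisfies
\[
\EE_W\Big[g(X)\Big\{g(X)-\sum_i\lambda_ig(X_i)\Big\}\Big]\ge1-\frac14-Ve^{-u^2/(2h^2)}=\frac12 .
\]
By \eqref{eq:close}, replacing $g$ by $\tilde g$ inside the braces changes the left-hand side by at most $1/4$. The Cauchy--Schwarz inequality then gives
\[
\EE_W\Big[\Big\{\tilde g(X)-\sum_i\lambda_i\tilde g(X_i)\Big\}^2\Big]\ge\frac1{16}.
\]
Averaging \eqref{eq:bv} over $m=\delta\tilde g\in\HH$ yields $\mathcal R(\hat m)\ge\delta^2/32=cL^2h^{2\beta}/d$, which implies the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:1}}

Here $n/2\le t_-\le n$ and $t_+=nd^{2\beta}$, so that $\mathcal R^\star_{n,d}\asymp d^{2\beta}\rho_d(n)$. Put $x=\ln n/(d^{1-1/\beta}\ln d)$. If $\ln n>d$, the risk is at most $C/d$. Otherwise it is of order
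\[
\{\ln(ed/\ln n)/(x\ln d)\}^\beta .
\]
The risk thus tends to zero if $x\to\infty$. Along any subsequence on which $x$ is bounded, one eventually has $\ln n\le d$ and $\ln(ed/\ln n)\ge(\ln d)/(2\beta)$, so the risk stays away from zero.

For a kernel smoother of fixed degree, Theorem~\ref{thm:2} shows that a vanishing risk requires
\[
d^{\beta-1}(\ln d)^{-\beta}\,n^{-2\beta/(2\beta+d)}\to0 .
\]
The second claim follows on taking logarithms. \qed

\section{Conclusion and outlook}\label{sec:5}

The minimax risk of H\"older regression on the simplex has been identified, uniformly in the dimension, for all $\beta\ge2$. Measured against it, local linear smoothing loses a power of $d$, and a variable bandwidth does not recover the loss. A polynomial fit of growing degree does recover it, without any localization.

Several questions remain. First, the case $\beta<2$ is not covered, because \eqref{eq:tensor} needs two derivatives. Second, the constants depend on the bounds imposed on the $\alpha_i$, so that sparse or very uneven compositions require a separate analysis. Third, Theorem~\ref{thm:2} allows the bandwidth to depend on the design but not on the responses, and its logarithmic factor may be removable. Finally, Proposition~\ref{prop:2} makes no reference to the simplex, and it should lead to dimension-sharp lower bounds on other domains.

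\section*{Appendix: Technical results}

Throughout the Appendix, $\alpha\in[a,1/a]^{d+1}$. The first lemma collects three facts about the Dirichlet distribution. In the first two lemmas, $X_i$ denotes the $i$th coordinate of a point $X$.

\begin{lemma}\label{lem:1}
If $X\sim K_\alpha$, then $\EE(\|\bar X\|^2)\le C/d$, and $\PP(X_i<c/d)\le1/4$ for each $i$. Moreover, $K_\alpha(X)\le(Cd)^d$ with probability at least $3/4$, and this bound holds everywhere if all $\alpha_i\ge1$.
\end{lemma}

\begin{proof}
One has $a(d+1)\le\theta\le2d/a$ and
\[
\EE(\|\bar X\|^2)=\sum_i\frac{\alpha_i(\alpha_i+1)}{\theta(\theta+1)}\le\frac{1+1/a}{\theta}.
\]
Next, write $X_i=G_i/G$, where the $G_i$ are independent gamma variables with shapes $\alpha_i$ and sum $G$. Then
\[
\EE[\ln^+\{1/(\theta X_i)\}]\le\EE(G/\theta)+\EE\{\ln^+(1/G_i)\}\le C,
\]
and Markov's inequality gives the second claim.

Let $\psi_i$ be the density of $G_i$. By Stirling's formula,
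\[
K_\alpha(x)=\Gamma(\theta)e^\theta\theta^{d+1-\theta}\prod_{i=1}^{d+1}\psi_i(\theta x_i)\le(Cd)^d\prod_{i=1}^{d+1}\psi_i(\theta x_i).
\]
If $\alpha_i\ge1$, then $\psi_i\le1$. In all cases, $\ln\psi_i(y)\le\ln^+(1/y)$. Markov's inequality applied to $\sum_i\ln^+\{1/(\theta X_i)\}$ completes the proof.
\end{proof}

The second lemma shows that the prior used in Section~\ref{sec:4.3} is spread over many directions.

\begin{lemma}\label{lem:2}
Let $t\ge(d+1)^4$, and define $\tau(h)$ as in Section~\ref{sec:4.3}. There are constants $c,c_0\in(0,1/4]$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\tau(h)\ge1/4$ for $h=c\,d^{-1}t^{-1/(2\beta+d)}$;
\item if $\ln t\le c_0d$, then $\tau(h)\ge1/4$ for some $h\le1$ with $h^2\asymp\ln(ed/\ln t)/(d\ln t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the variational characterization of eigenvalues, $\tau(h)$ is the infimum of $\EE\{\mathrm{dist}^2(g,\mathcal V)\}$ over the subspaces $\mathcal V\subset L^2(K_\alpha)$ of dimension at most $th^{2\beta}$.

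(a) Restrict all functions to the set where $K_\alpha\le(Cd)^d$, which can only decrease distances. By Lemma~\ref{lem:1}, the covariance operator of the restricted field has trace at least $3/4$. By Schur's test, its norm is at most $(Cd)^d(2\pi h^2)^{d/2}$. Hence, for $c$ small enough,
\[
\tau(h)\ge\tfrac34-th^{2\beta}(C_1dh)^d=\tfrac34-(c/d)^{2\beta}(C_1c)^d\ge\tfrac14 .
\]

(b) The hypothesis forces $d\ge2$. Put
\[
y=\frac{\ln t}d,\qquad\epsilon=\frac{24y}{\ln(1/y)},\qquad h^2=\frac{c_2}{d^2\epsilon},
\]
where $c_2\le1$ is chosen below. Then $h^2$ has the stated order. Since $1/y\le d$ and $t\ge d^4$, one has $d\epsilon\ge96$, so that $h\le1$. For $c_0$ small enough, $\epsilon\le y\le\min(c_2,1/4)$.

Let $X\sim K_\alpha$. For $j\le\lfloor d/2\rfloor$, set $Z_j=X_{2j-1}+X_{2j}$ and $U_j=X_{2j-1}/Z_j$. Condition on the $Z_j$ and on the unpaired coordinates. The $U_j$ are then independent $\mathrm{Beta}(\alpha_{2j-1},\alpha_{2j})$ variables. On the corresponding fiber, $g$ has covariance
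\[
\prod_j\exp\{-Z_j^2(u_j-u_j')^2/h^2\}.
\]
Its covariance operator is thus a tensor product of univariate operators, each of trace $1$.

Call $j$ \emph{active} if $Z_j\ge c_3/d$, where $c_3\le1$ is the constant $c$ of Lemma~\ref{lem:1}. By that lemma and Markov's inequality, with probability at least $1/2$ there are at least $\lfloor d/2\rfloor/2\ge d/6$ active indices. Fix a fiber with this property.

For an active $j$, one has $Z_j^2/h^2\ge v$, where $v=c_3^2\epsilon/c_2\le1$. Let $U_j'$ be an independent copy of $U_j$. The largest eigenvalue of the $j$th factor is at most its Hilbert--Schmidt norm, and hence at most
\[
\big[\EE\{e^{-2v(U_j-U_j')^2}\}\big]^{1/2}\le1-v\Var(U_j)/2\le1-\epsilon .
\]
The last inequality holds for $c_2$ small enough, because $\Var(U_j)\ge c$.

Independently in each factor, draw an eigenvalue $\xi_j$ with probability equal to its value, counting multiplicities. Define
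\[
S=\sum_{j\text{ active}}\min\left\{1,\frac{\ln(1/\xi_j)}{\ln(1/\epsilon)}\right\}.
\]
Each term has mean at least $\epsilon$. Indeed, the eigenvalues other than the largest are at most $1/2$ and sum to at least $\epsilon$. If all of them are at most $\epsilon$, the claim is clear. Otherwise one of them, say $\xi$, lies in $(\epsilon,1/2]$, and $\xi\ln(1/\xi)\ge\epsilon\ln(1/\epsilon)$ by concavity, given that $\epsilon\le1/4$.

Thus $\EE(S)\ge d\epsilon/6\ge16$ and $\Var(S)\le\EE(S)$. By Chebyshev's inequality, $S\ge d\epsilon/12$ with probability at least $3/4$. In that case,
\[
\sum_j\ln(1/\xi_j)\ge(d\epsilon/12)\ln(1/y)=2\ln t .
\]
In other words, the eigenvalues of the tensor product that exceed $t^{-2}$ have a sum of at most $1/4$. The $\lfloor t\rfloor$ largest therefore sum to at most $1/4+1/t\le1/2$.

A space $\mathcal V$ of dimension at most $th^{2\beta}\le t$ restricts to a space of dimension at most $t$ on almost every fiber. The mean squared distance from $g$ to this restriction is at least $1/2$ on a set of fibers of probability at least $1/2$. Integration over the fibers gives $\tau(h)\ge1/4$.
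\end{proof}

The last lemma shows that, whatever its bandwidth, a kernel smoother with bounded variance has weights whose total mass is at most polynomial in $d$.

\begin{lemma}\label{lem:3}
Suppose that (A2) holds with all $\alpha_i\ge1$. Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the weights of a kernel smoother of degree $p$ at a point $s\in\mathrm{Int}(\Sd)$. With probability at least $7/8$,
\[
\|\lambda\|_1\le(Cd)^{p+1}(1+\|\lambda\|).
\]
\end{lemma}

\begin{proof}
If $p=0$, then $\|\lambda\|_1=1$. Let $p\ge1$ and $\epsilon=\{a^2/(16\theta)\}^p$. The first step, which follows the ray argument of \citet{BG}, is to show that if $X\sim f$, $P\in\Pi_p$, and $A\subseteq\Sd$ is a convex set of positive volume containing $s$, then
\begin{equation}\label{eq:remez}
\PP\{|P(X)|<\epsilon|P(s)|\mid X\in A\}\le1/4 .
\end{equation}

Use polar coordinates around $s$, and consider a ray that meets $A$ in a segment of length $T>0$. Under $K_\alpha$, the radial density on this segment is a product of affine functions raised to nonnegative powers that sum to $\theta-2$. It is thus the $(\theta-2)$th power of a nonnegative concave function, and so it is at most $\theta/T$.

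The Remez inequality states that the supremum of $|P|$ on the segment is at most $(4T/\ell)^p$ times its supremum on any subset of length $\ell$. The event in \eqref{eq:remez} therefore occupies a length of at most $4T\epsilon^{1/p}$. Its conditional probability is at most $4\theta\epsilon^{1/p}=a^2/4$ under $K_\alpha$, and \eqref{eq:remez} follows from (A2).

Label the design points by increasing value of $Q_s$; almost surely there are no ties. Given $Q_s(X_{j+1})$, the first $j$ points form an unordered random sample from $f$ restricted to a convex set containing $s$. For $j=n$, this set is the whole simplex.

Let $N=\dim\Pi_p\le(d+1)^p$. By Sauer's lemma, the sets of the form $\{|P|<u\}$ pick out at most $(ej/N)^{2N}$ subsets of any $j\ge N$ points. Combine \eqref{eq:remez} with the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL}. Outside an event of probability at most $8(ej/N)^{2N}e^{-j/512}$, every $P\in\Pi_p$ satisfies $|P(X_i)|\ge\epsilon|P(s)|$ for at least half of the indices $i\le j$.

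These probabilities sum to at most $1/8$ over $j\ge M$, where $M=\lceil CN\rceil$ with $C$ large enough. With probability at least $7/8$, one thus has
\begin{equation}\label{eq:norming}
\sum_{i=1}^jP(X_i)^2\ge j\epsilon^2P(s)^2/2\qquad\text{for all }P\in\Pi_p\text{ and }M\le j\le n .
\end{equation}

The indices $i\le M$ contribute at most $\sqrt M\,\|\lambda\|$ to $\|\lambda\|_1$, which settles the case $n\le M$. Suppose that $n>M$. By the normal equations for \eqref{eq:wls}, $\lambda_i=w_iP_\star(X_i)$, where $P_\star\in\Pi_p$ satisfies
\[
\sum_iw_iP_\star(X_i)P(X_i)=P(s)\qquad\text{for all }P\in\Pi_p .
\]
The choices $P=P_\star$ and $P=1$ show that $\sum_iw_iP_\star(X_i)^2=P_\star(s)>0$.

The sequence $w_i'=\min(w_i,w_M)$ is a nonnegative combination of the indicators of the sets $\{1,\dots,j\}$ with $j\ge M$. Hence \eqref{eq:norming} gives
\[
\frac{\epsilon^2}2P_\star(s)^2\sum_iw_i'\le\sum_iw_i'P_\star(X_i)^2\le P_\star(s).
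\]
By the Cauchy--Schwarz inequality,
\[
\sum_{i>M}|\lambda_i|\le\Big\{P_\star(s)\sum_iw_i'\Big\}^{1/2}\le\sqrt2/\epsilon .
\]
Both $\sqrt M$ and $\sqrt2/\epsilon$ are at most $(Cd)^{p+1}$, and the lemma follows.
\end{proof}

\end{document}
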